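# Worst-Case Gaps of Moment Relaxations for Log-Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Nie, Tang and Zhong introduced moment relaxations for maximizing $\sum_{i=1}^m a_i\log p_i(x)$, and strengthened them with Lagrange multiplier expressions on simplices, balls and boxes. We determine the worst-case gap of the underlying convex relaxations on these three families, over all dimensions. Let the $p_i$ be nonnegative on the feasible set and of degree at most $d\ge2$, and let $a_1\ge\dots\ge a_m>0$ sum to one. Put $\kappa=d$ for simplices and $\kappa=\lfloor d/2\rfloor$ for balls and boxes. If $\kappa\ge2$, the worst-case gap is $\sum_i a_i\log\frac1{i\,a_i^\kappa}+O(d)$, with or without multiplier expressions, and the lower bound holds at every relaxation order. If the weights are also equal, merging up to $r\le m$ factors leaves a worst-case gap of $(\kappa-1)\log(m/r)+O(d)$. In the remaining case, degree at most three on a ball or box, the gap is bounded by an absolute constant. For boxes this follows from an extension of Grothendieck's inequality to products of bilinear forms.

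## 1. Introduction

This paper concerns the problem

$$
f_{\max}:=\max_{x\in K}f(x),\qquad f(x)=\sum_{i=1}^m a_i\log p_i(x). \tag{1.1}
$$

Throughout, $K\subseteq\mathbb R^n$ is compact and convex. Each polynomial $p_i$ has degree at most $d$, where $d\ge2$, and is nonnegative and not identically zero on $K$. The weights satisfy $a_1\ge\dots\ge a_m>0$ and $\sum_i a_i=1$. In maximum likelihood estimation, $f$ is the log-likelihood per observation.

Choi, Nie, Tang and Zhong [5] approach (1.1) through the convex relaxation

$$
f_{\rm mom}:=\max_\mu\ \sum_{i=1}^m a_i\log\int p_i\,d\mu , \tag{1.2}
$$

where $\mu$ runs over the probability measures on $K$. They approximate it from above by semidefinite relaxations with values $f_{{\rm mom},k}$, where $k$ is the relaxation order. They give a stronger construction for the simplex, the ball and the box,

$$
\Delta^n=\{x\ge0:\mathbf 1^Tx\le1\},\qquad B^n=\{x:\|x\|\le1\},\qquad Q^n=[-1,1]^n .
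$$

When all $p_i$ are positive on $K$, Lagrange multiplier expressions (LMEs) restrict $\mu$ to the Karush–Kuhn–Tucker (KKT) points of (1.1). The resulting values $f_{\rm lme}$ and $f_{{\rm lme},k}$ satisfy

$$
f_{\max}\le f_{\rm lme}\le f_{\rm mom}\le f_{{\rm mom},k},\qquad f_{\rm lme}\le f_{{\rm lme},k}. \tag{1.3}
$$

Two extremes are established in [5]. The gap is zero for SOS-concave data [5, Theorem 4.5], and it can be arbitrarily large on a nonconvex feasible set [5, Example 3.1]. No bound is given for nonconcave polynomials on a convex set. The LME relaxation is tight in all the experiments of [5] that use it. This raises two questions: how large can the gap be on convex sets, and how much of it can LMEs remove?

The closest earlier results treat positive semidefinite quadratic forms on the sphere. Barvinok [1] proved that the gap is then bounded, and Yuan and Parrilo [14] found the optimal constant. The latter paper also proposes intermediate relaxations and an extension to forms of higher degree.

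A related line of work compares $\prod_i\max|p_i|$ with $\max\prod_i|p_i|$. Sharp inequalities are due to Benítez, Sarantopoulos and Tonge [2] for complex Banach spaces, and to Pinasco [10] for complex Hilbert spaces. Carando, Pinasco and Rodríguez [3] treat $L_p$ spaces, sharply for $p\le2$. These inequalities maximize each factor separately, whereas (1.2) uses one measure for all factors, so they do not determine its gap.

### Contributions

We distinguish two settings:

- **(A)** $K$ is any compact convex set, such as a simplex, and $\kappa:=d$.
- **(B)** $K$ is a ball or a box, and $\kappa:=\lfloor d/2\rfloor$.

Define

$$
\Phi_\kappa(a):=\sum_{i=1}^m a_i\log\frac1{i\,a_i^\kappa}.
$$

The *worst-case gap* of a relaxation is the supremum of its gap over all dimensions $n$ and all admissible $p_i$, with $a$, $d$ and the family of sets fixed. All implied constants are absolute.

1. If $\kappa\ge2$, the worst-case gaps of $f_{\rm mom}$ and of $f_{\rm lme}$ are both $\Phi_\kappa(a)+O(d)$. This holds for every weight vector and for each of the three families (Corollary 5.2). The upper bound with $\kappa=d$ holds on every compact convex set.
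2. If $d\le3$ and $K$ is a ball or box, then $f_{\rm mom}-f_{\max}=O(1)$. For $d=2$, this already holds at order $k=1$ when $K$ is described by its usual quadratic inequalities (Theorem 4.3). The main tool is a Grothendieck inequality for products (Theorem 4.2).
3. If $\kappa\ge2$ and the weights are equal, using all products of at most $r\le m$ factors leaves a worst-case gap of $(\kappa-1)\log(m/r)+O(d)$, with or without LMEs (Theorem 5.4).

For equal weights, the first two results give the following worst-case gaps.

| Feasible set | $d=2,3$ | $d\ge4$ |
|---|---|---|
| simplex | $(d-1)\log m+O(1)$ | $(d-1)\log m+O(d)$ |
| ball or box | $O(1)$ | $(\lfloor d/2\rfloor-1)\log m+O(d)$ |

Section 2 collects the tools. Section 3 proves the upper bound for $\kappa\ge2$, and Section 4 treats $\kappa=1$. Section 5 constructs the extremal instances, and Section 6 discusses what remains open.

## 2. Preliminaries

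### Notation

The letter $C$ denotes an absolute constant that may change from line to line. We set $\log0=-\infty$ and $[m]=\{1,\dots,m\}$. For $S\subseteq[m]$, we write $a(S)=\sum_{i\in S}a_i$, and $\mathbf 1_S$ is the indicator vector of $S$. The unit vectors are $e_j$, and $H(a)=-\sum_i a_i\log a_i$ is the entropy. For matrices, $\langle A,M\rangle=\sum_{j,l}A_{jl}M_{jl}$, and $A\circ M$ is the entrywise product. The functions $\sin,\cos,\sinh,\cosh$ act entrywise. We use the elementary facts

$$
1+t^\kappa\le(1+t^2)^{\kappa/2},\qquad\int_0^\infty\log(1+t^2/s^2)\,ds=\pi t\qquad(t\ge0,\ \kappa\ge2). \tag{2.1}
$$

### 2.1. The convex relaxation

Problem (1.2) is a mixture likelihood problem in the sense of Lindsay [7]. Let $\mu$ be optimal and put $\bar p_i=\int p_i\,d\mu>0$. Differentiating towards a Dirac measure gives

$$
\sum_i a_i\,p_i(x)/\bar p_i\le1\qquad(x\in K). \tag{2.2}
$$

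The left side has $\mu$-integral one, so equality holds on the support of $\mu$. By Carathéodory's theorem in the corresponding hyperplane of $\mathbb R^m$, some optimal measure has at most $m$ atoms.

If $K$ has an Archimedean description, then $f_{{\rm mom},k}\to f_{\rm mom}$. Indeed, for $\epsilon>0$ the polynomial $1+\epsilon-\sum_i a_ip_i/\bar p_i$ is positive on $K$, so it lies in the quadratic module by Putinar's theorem [12]. Jensen's inequality then gives $f_{{\rm mom},k}\le f_{\rm mom}+\log(1+\epsilon)$ for large $k$. Thus upper bounds on $f_{\rm mom}$ are bounds on the limit of the hierarchy.

### 2.2. Logarithmic averages

Let $\eta=\frac12\cos\vartheta$, with $\vartheta$ uniform on $[0,2\pi]$. Every $\rho\in\mathbb C$ can be written as $(w+w^{-1})/4$ with $|w|\ge1$. For $z=e^{\sqrt{-1}\vartheta}$ we have $|\eta-\rho|=|z-w|\,|z-w^{-1}|/4$. Jensen's formula therefore gives

$$
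\mathbb E\log|\eta-\rho|=\log(|w|/4)\ge-\log4. \tag{2.3}
$$

**Lemma 2.1.** *Suppose $K=-K$ and $x,x'\in K$. Put*

$$
N_i(x,x')=\max\{|p_i(sx+tx')|:\ s,t\in\mathbb C,\ |s|,|t|\le2\}.
$$

*Then $\sum_i a_i\log N_i(x,x')\le f_{\max}+2d\log10$.*

*Proof.* If $|s|\le2$, then $|s-\rho|\le2+|w|/2\le10|w|/4$. Factoring a univariate polynomial $q$ of degree at most $d$ and using (2.3), we get
$$\log|q(s)|\le\mathbb E\log|q(\eta)|+d\log10.$$
Apply this in both variables, with an independent copy $\eta'$ of $\eta$:

$$
\log N_i(x,x')\le\mathbb E\log p_i(\eta x+\eta'x')+2d\log10 .
$$

Since $\eta x+\eta'x'\in K$, summing with weights $a_i$ proves the claim. ∎

Let $g$ be a real Gaussian vector and $q$ a real polynomial of degree at most two, with $\mathbb E|q(g)|>0$. The Carbery–Wright inequality [4] states that $\Pr\big(|q(g)|\le\epsilon\,\mathbb E|q(g)|\big)\le C\sqrt\epsilon$ for all $\epsilon>0$. Integrating this bound gives

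$$
\mathbb E\log|q(g)|\ge\log\mathbb E|q(g)|-C. \tag{2.4}
$$

The next lemma is a form of the two-constants theorem.

**Lemma 2.2.** *There is an absolute constant $\theta\in(0,1)$ with the following property. Let $h_1,\dots,h_m$ be random vector-valued entire functions, with $\mathbb E\|h_i(z)\|^2$ bounded on $\frac12\le|z|\le1$. Suppose that*

$$
\sum_i a_i\log\|h_i(z)\|\le U\quad(z\in[\tfrac12,1]),\qquad
\frac12\sum_i a_i\log\mathbb E\|h_i(z)\|^2\le V\quad(|z|=1),
$$

*where $U,V$ are deterministic. Then $\sum_i a_i\,\mathbb E\log\|h_i(0)\|\le\theta U+(1-\theta)V$.*

*Proof.* Let $\omega$ be harmonic measure at $0$ for the unit disc slit along $[\frac12,1)$. Let $\theta\in(0,1)$ be the mass of the slit. Since $\log\|h_i\|$ is subharmonic, $\log\|h_i(0)\|\le\int\log\|h_i\|\,d\omega$; see [13, Chapter 4]. Sum with weights $a_i$ and take expectations. The moment assumption makes the positive parts integrable, so the integrals may be interchanged. On the unit circle, use $\mathbb E\log\|h_i\|\le\frac12\log\mathbb E\|h_i\|^2$. ∎

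## 3. An upper bound for the relaxation gap

We first bound the loss incurred when several feasible points are combined into one. We then rescale the $p_i$ so that few of them can be large at the same point.

### 3.1. Combining feasible points

On a general convex set, we combine points with coefficients that sum to at most one. On a ball or box, it suffices to control the sum of their squares. We show this with the Rudin–Shapiro recursion, which Fournier [6] used to prescribe coefficients of bounded analytic functions.

**Lemma 3.1.** *Equip $\mathbb C^n$ with the Euclidean norm or the maximum norm. Let $v_1,\dots,v_J$ have norm at most one, and let $\lambda\in\mathbb R^J$ be a probability vector. There is a random vector $\Psi$ of norm at most $\sqrt e$ such that*

$$
\mathbb E\log|q(\Psi)|\ge\log\big|q(\sqrt{\lambda_j}\,v_j)\big|
$$

*for every $j$ and every homogeneous polynomial $q$.*

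*Proof.* Identify vectors with columns in the Euclidean case, and with diagonal matrices in the other case. The norm is then the operator norm. Let $T_j$ be the matrix of $\sqrt{\lambda_j}v_j$, and put

$$
R_j=\begin{bmatrix}I&T_j\\-T_j^*&I\end{bmatrix},\qquad D(z)=\begin{bmatrix}I&0\\0&zI\end{bmatrix}.
$$

Then $R_j^*R_j=\operatorname{diag}(I+T_jT_j^*,\,I+T_j^*T_j)$, so $\|R_j\|\le\sqrt{1+\lambda_j}$.

Take $z_1,\dots,z_J$ independent and uniform on the unit circle. Let $\Psi$ be the upper right block of

$$
R_1D(z_1)\,R_2D(z_2)\cdots R_JD(z_J).
$$

It is again a column or a diagonal matrix, and its norm is at most $\prod_j\sqrt{1+\lambda_j}\le\sqrt e$. It is affine in each $z_j$. Expanding the product shows that its coefficient of $z_jz_{j+1}\cdots z_J$ is $T_j$.

For vectors $b,c$ and $z$ uniform on the circle, subharmonicity gives $\mathbb E\log|q(b+zc)|\ge\log|q(b)|$. By homogeneity, $|q(b+zc)|=|q(\bar zb+c)|$, so the same mean is at least $\log|q(c)|$. Applying this to one variable at a time shows that $\mathbb E\log|q(\Psi)|\ge\log|q(T)|$ for every coefficient $T$ of $\Psi$. ∎

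**Proposition 3.2.** *In settings (A) and (B), all points $v_1,\dots,v_J\in K$ and probability vectors $\lambda$ satisfy*

$$
\sum_i a_i\log\max_j\big(\lambda_j^\kappa\,p_i(v_j)\big)\le f_{\max}+Cd .
$$

*Proof.* (A) The expression

$$
P_i(t)=\Big(\sum_j t_j\Big)^d\,p_i\Big(\frac{\sum_j t_jv_j}{\sum_j t_j}\Big)
$$

is a homogeneous polynomial of degree $d$ in $t$. Its coefficient of $t_j^d$ is $p_i(v_j)$. Put $t_j=\lambda_j(\eta_j+\frac12)$, with independent copies $\eta_j$ of $\eta$. Almost surely $0<\sum_j t_j\le1$. The point $x=\sum_j t_jv_j/\sum_j t_j$ then lies in $K$, and $p_i(x)\ge P_i(t)\ge0$.

Suppose $\lambda_j^dp_i(v_j)>0$. As a polynomial in $\eta_j$, the value $P_i(t)$ has degree $d$ and leading coefficient $\lambda_j^dp_i(v_j)$. Factoring it and using (2.3) gives

$$
\mathbb E\log p_i(x)\ge\log\big(\lambda_j^dp_i(v_j)\big)-d\log4 .
$$

Maximize over $j$ and sum with weights $a_i$.

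(B) For each $i$, let $j=j(i)$ attain the maximum. Write $p_i^{(s)}$ for the homogeneous part of $p_i$ of degree $s$. Since $p_i(-v_j)\ge0$,

$$
p_i(v_j)\le p_i(v_j)+p_i(-v_j)=2\sum_{s=0}^{\kappa}p_i^{(2s)}(v_j).
$$

Hence some homogeneous part $q_i$ of degree at most $2\kappa$ satisfies $q_i(v_j)\ge p_i(v_j)/(d+2)$. By Lemma 3.1,

$$
\mathbb E\log|q_i(\Psi)|\ge\log\big(\lambda_j^\kappa p_i(v_j)\big)-\log(d+2).
$$

Every value of $\Psi$ has the form $\sqrt e\,(x+\sqrt{-1}\,x')$ with $x,x'\in K$. Cauchy's estimate gives
$$|q_i(\Psi)|\le\max_{|\zeta|=1}|p_i(\zeta\Psi)|\le N_i(x,x').$$
Lemma 2.1 finishes the proof. ∎

Lemma 3.1 also applies to the product problem of [3]. Let $P_1,\dots,P_J$ be homogeneous of positive degrees $d_j$, and let $D=\sum_j d_j$. Choose $v_j$ to maximize $|P_j|$ on the unit polydisc, and take $\lambda_j=d_j/D$. The supremum norms on the polydisc then satisfy

$$
\|P_1\cdots P_J\|\ge e^{-D/2}\prod_j(d_j/D)^{d_j/2}\,\|P_j\| .
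$$

The case $p=\infty$ of [3, Theorem 3.1] has $J^{-D/2}$ in place of $e^{-D/2}$.

### 3.2. Rescaling the polynomials

The following is a change of density in the spirit of Nikishin [9] and Maurey [8].

**Lemma 3.3.** *In settings (A) and (B), there are $w_1,\dots,w_m>0$ with $\sum_i a_i\log w_i\le f_{\max}+Cd$ such that $u_i:=p_i/w_i$ satisfies*

$$
\min_{i\in S}u_i(x)\le\big(e/a(S)\big)^\kappa\qquad(x\in K,\ \emptyset\ne S\subseteq[m]). \tag{3.1}
$$

*Proof.* Among all vectors with entries $w_i=\max_j\lambda_j^\kappa p_i(v_j)$ as in Proposition 3.2, choose one maximizing $\prod_i w_i^{a_i}$. To see that one exists, keep one maximizing index $j$ for each $i$ and renormalize $\lambda$. This decreases no $w_i$, so we may take $J=m$ and use compactness. The maximum is positive because each $p_i$ is positive somewhere on $K$. Proposition 3.2 gives the bound on $\sum_i a_i\log w_i$.

Fix $x\in K$ and $s>0$. Add the point $x$ with weight $s/(1+s)$, and divide the old weights by $1+s$. This replaces $w_i$ by $(1+s)^{-\kappa}\max\{w_i,s^\kappa p_i(x)\}$. By maximality,

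$$
\sum_i a_i\log\max\{1,s^\kappa u_i(x)\}\le\kappa\log(1+s)\le\kappa s .
$$

For $s=a(S)$, the left side is at least $s\log\big(s^\kappa\min_{i\in S}u_i(x)\big)$. This proves (3.1). ∎

Here and in Section 5 we use the dyadic classes

$$
I_l=\{i:\ 2^{-l-1}<a_i\le2^{-l}\},\qquad l=0,1,2,\dots
$$

**Theorem 3.4.** *In settings (A) and (B), if $\kappa\ge2$, then $f_{\rm mom}-f_{\max}\le\Phi_\kappa(a)+Cd$.*

*Proof.* Fix $x\in K$. By (3.1), the $j$-th largest of the numbers $u_i(x)$, $i\in I_l$, is at most $(e2^{l+1}/j)^\kappa$. Therefore

$$
\sum_{i\in I_l}a_i^\kappa u_i(x)\le(2e)^\kappa\sum_{j\ge1}j^{-\kappa}\le2(2e)^\kappa .
$$

Let $m_l$ be the number of weights exceeding $2^{-l-1}$. Since the weights are sorted, $ia_i\le2^{-l}m_l$ for $i\in I_l$. Moreover,

$$
\sum_l2^{-l}m_l=\sum_i\ \sum_{l:\,2^{-l}<2a_i}2^{-l}\le\sum_i4a_i=4 .
$$

It follows that $\sum_i i\,a_i^{\kappa+1}u_i(x)\le8(2e)^\kappa$ on $K$. For an optimal $\mu$, Jensen's inequality gives

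$$
f_{\rm mom}-\sum_i a_i\log w_i-\Phi_\kappa(a)
=\sum_i a_i\log\Big(i\,a_i^\kappa\int u_i\,d\mu\Big)\le\log\big(8(2e)^\kappa\big).
$$

Now apply the first assertion of Lemma 3.3. ∎

### 3.3. Polynomials with nonnegative coefficients

The genetic and latent class models in [5] have nonnegative coefficients. For such models there is an exact bound in terms of $m$ and $d$. It is achieved by the vector of first moments, which is the point extracted in [5, Theorem 4.4].

**Proposition 3.5.** *Suppose $K\subseteq\mathbb R^n_{\ge0}$ and every $p_i$ has nonnegative coefficients. Let $\mu=\sum_j\lambda_j\delta_{v_j}$ be optimal for (1.2), with all $\lambda_j>0$, and put $\bar v=\sum_j\lambda_jv_j$. Then*

$$
f(\bar v)\ge f_{\rm mom}-(d-1)H(\lambda).
$$

*Consequently $f_{\rm mom}-f_{\max}\le(d-1)\log m$. Equality holds for $p_i=x_i^d$ on $\Delta^m$ with equal weights.*

*Proof.* Expanding each monomial and dropping mixed terms gives $p_i(\bar v)\ge\sum_j\lambda_j^dp_i(v_j)$. For fixed $i$, the numbers $\lambda_jp_i(v_j)/\bar p_i$ sum to one. Hence

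$$
\log\frac{p_i(\bar v)}{\bar p_i}\ge(d-1)\sum_j\frac{\lambda_jp_i(v_j)}{\bar p_i}\log\lambda_j .
$$

Sum with weights $a_i$, using equality in (2.2) at each $v_j$. This proves the first claim. The second follows by choosing $\mu$ with at most $m$ atoms. In the example, $f_{\max}=-d\log m$ and $f_{\rm mom}=-\log m$. ∎

## 4. Bounded gaps in degrees two and three

When $\kappa=1$, the series $\sum_j j^{-\kappa}$ in the proof of Theorem 3.4 diverges, so we need a different argument.

### 4.1. A Grothendieck inequality for products

Both proofs below bound an extremal quantity by a fixed fraction of itself plus controlled terms. This device is classical in proofs of Grothendieck's theorem, as is the use of entrywise power series; see [11]. The first lemma is a version for geometric means of Maurey's factorization theorem for operators from $L_\infty$ to $L_p$ with $p<1$ [8].

**Lemma 4.1.** *Let $L_1,\dots,L_m$ be complex matrices with $n$ columns. Let $X$ be a random vector in $\mathbb C^n$ with $\mathbb E|X_j|^2\le1$ for all $j$. Then*

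$$
\frac12\sum_i a_i\log\mathbb E\|L_iX\|^2\le\max_{x\in Q^n}\sum_i a_i\log\|L_ix\|+C .
$$

*Proof.* We may assume that every $L_i$ is nonzero. Let $U$ be the maximum on the right, and let $\Gamma$ be the supremum of the left side over all admissible $X$. Both are finite.

Given $X$, let $g$ be the centered real Gaussian vector with covariance

$$
\mathbb E\big[(\operatorname{Re}X)(\operatorname{Re}X)^T+(\operatorname{Im}X)(\operatorname{Im}X)^T\big].
$$

Then $\mathbb Eg_j^2\le1$ and $\mathbb E\|L_iX\|^2\le2\,\mathbb E\|L_ig\|^2$.

Put $h_i(z)=z^{-1}L_i\sin(zg)$. For real $z$ we have $\sin(zg)\in Q^n$. For $|z|=1$ we have $\mathbb E|\sin(zg_j)|^2\le\mathbb Ee^{2|g_j|}\le2e^2$. Thus Lemma 2.2 applies with the bounds $U+\log2$ and $\Gamma+C$.

Since $h_i(0)=L_ig$, applying (2.4) to $\|L_ig\|^2$ and taking the supremum over $X$ gives
$$\Gamma\le\theta U+(1-\theta)\Gamma+C.$$
Hence $\Gamma\le U+C/\theta$. ∎

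Now let $X,Y$ be independent random vectors as in the lemma, and let $B_i$ be complex matrices. The function $x\mapsto\mathbb E|x^TB_iY|^2$ is a positive semidefinite Hermitian form, so it equals $\|L_ix\|^2$ for some $L_i$. Applying the lemma first to $X$ and then to $Y$ yields

$$
\frac12\sum_i a_i\log\mathbb E|X^TB_iY|^2\le\max_{x,y\in Q^n}\sum_i a_i\log|x^TB_iy|+C. \tag{4.1}
$$

Let $\mathcal G$ be the set of $n\times n$ matrices with entries $M_{jl}=u_j^Tv_l$, where $u_j,v_l$ are real vectors of Euclidean norm at most one. This set is compact, convex and symmetric about zero. It contains $xy^T$ for $x,y\in Q^n$. Taking tensor products shows that it is closed under entrywise multiplication.

**Theorem 4.2.** *For all real $n\times n$ matrices $A_1,\dots,A_m$ and all $M\in\mathcal G$,*

$$
\prod_i|\langle A_i,M\rangle|^{a_i}\le C\max_{x,y\in Q^n}\prod_i|x^TA_iy|^{a_i}.
$$

For $m=1$ this is Grothendieck's inequality. The point is that $C$ does not depend on $m$ or on the normalized weights.

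*Proof.* We may assume that every $A_i$ is nonzero. Define the finite numbers

$$
U=\max_{x,y\in Q^n}\sum_i a_i\log|x^TA_iy|,\qquad
\Gamma=\max_{M\in\mathcal G}\sum_i a_i\log|\langle A_i,M\rangle|.
$$

Let $M=(u_j^Tv_l)$ attain $\Gamma$. By appending one coordinate for the $u_j$ and another for the $v_l$, we may assume that all are unit vectors. Let $g$ be a standard Gaussian vector, and put

$$
\alpha_j=u_j^Tg,\qquad\beta_l=v_l^Tg,\qquad h_i(z)=z^{-2}\sin(z\alpha)^TA_i\sin(z\beta).
$$

The quadratic $h_i(0)=\alpha^TA_i\beta$ has mean $\langle A_i,M\rangle$. By (2.4),
$$\sum_i a_i\,\mathbb E\log|h_i(0)|\ge\Gamma-C.$$
For $z\in[\frac12,1]$ we have $\sum_i a_i\log|h_i(z)|\le U+\log4$. We claim that

$$
\frac12\sum_i a_i\log\mathbb E|h_i(z)|^2\le\Gamma+C\qquad(|z|=1). \tag{4.2}
$$

Given this claim, Lemma 2.2 yields $\Gamma\le\theta U+(1-\theta)\Gamma+C$, which proves the theorem.

To prove (4.2), fix $z$ with $|z|=1$. Let $g'$ be an independent copy of $g$, and put

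$$
\tilde\alpha_j=u_j^T(g+g'),\qquad\tilde\beta_l=v_l^T(g-g').
$$

The vectors $\tilde\alpha$ and $\tilde\beta$ are independent. For $\sigma=\pm1$ we have $\|u_j-\sigma v_l\|^2=2-2\sigma M_{jl}$, so

$$
\mathbb E_{g'}\cos\big(z(\tilde\alpha_j+\sigma\tilde\beta_l)\big)=e^{-z^2(1-\sigma M_{jl})}\cos\big(z(\alpha_j+\sigma\beta_l)\big).
$$

The addition formulas then give

$$
\sin(z\alpha_j)\sin(z\beta_l)=e^{z^2}\,\mathbb E_{g'}\Big[\cosh(z^2M_{jl})\sin(z\tilde\alpha_j)\sin(z\tilde\beta_l)+\sinh(z^2M_{jl})\cos(z\tilde\alpha_j)\cos(z\tilde\beta_l)\Big].
$$

Thus $z^2h_i(z)=e^{z^2}\,\mathbb E_{g'}[X^TB_iY]$, where

$$
X=\begin{bmatrix}\sin(z\tilde\alpha)\\\cos(z\tilde\alpha)\end{bmatrix},\quad
Y=\begin{bmatrix}\sin(z\tilde\beta)\\\cos(z\tilde\beta)\end{bmatrix},\quad
B_i=\begin{bmatrix}A_i\circ\cosh(z^2M)&0\\0&A_i\circ\sinh(z^2M)\end{bmatrix}.
$$

By Jensen's inequality, $\mathbb E|h_i(z)|^2\le e^2\,\mathbb E|X^TB_iY|^2$. The vectors $X,Y$ are independent, and their entries have second absolute moments at most $2e^4$. After rescaling, (4.1) provides $x',x'',y',y''\in Q^n$ such that the left side of (4.2) is at most $\sum_i a_i\log|\langle A_i,W\rangle|+C$, where

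$$
W=\cosh(z^2M)\circ(x'y'^T)+\sinh(z^2M)\circ(x''y''^T).
$$

Expanding in power series gives $W=\sum_{s\ge0}z^{2s}W_s/s!$ with all $W_s\in\mathcal G$. Hence $\operatorname{Re}W$ and $\operatorname{Im}W$ lie in $e\mathcal G$.

Finally, apply Lemma 4.1 to the rows $\big(\langle A_i,\operatorname{Re}W\rangle,\langle A_i,\operatorname{Im}W\rangle\big)$ and the constant vector $(1,\sqrt{-1})^T$. For some $s,t\in[-1,1]$,

$$
\sum_i a_i\log|\langle A_i,W\rangle|\le\sum_i a_i\log\big|\langle A_i,s\operatorname{Re}W+t\operatorname{Im}W\rangle\big|+C\le\Gamma+\log(2e)+C .
$$

This proves (4.2). ∎

### 4.2. Application to moment relaxations

**Theorem 4.3.** *Let $K=B^n$ or $K=Q^n$.*

*(i) If $d\le3$, then $f_{\rm mom}-f_{\max}\le C$.*

*(ii) If $d=2$, then $f_{{\rm mom},1}-f_{\max}\le C$. Here the ball is described by $1-\|x\|^2\ge0$, and the box by $1-x_j^2\ge0$ for $j\in[n]$.*

*Proof.* Write the even part of $p_i$ as $q_i(x)=c_i+x^TA_ix$, with $A_i$ symmetric. Then $0\le p_i\le2q_i$ on $K$. Call a matrix $\Sigma\succeq0$ *feasible* if $\operatorname{tr}\Sigma\le1$ for the ball, or if all $\Sigma_{jj}\le1$ for the box. We first show that every feasible $\Sigma$ satisfies

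$$
\sum_i a_i\log|c_i+\langle A_i,\Sigma\rangle|\le f_{\max}+C. \tag{4.3}
$$

For the box, apply Theorem 4.2 to the matrices $\operatorname{diag}(c_i,A_i)$ and to $M=\operatorname{diag}(1,\Sigma)$. For some $\tau\in[-1,1]$ and $x,x'\in K$, the left side of (4.3) is at most
$$\sum_i a_i\log|\tau c_i+x^TA_ix'|+C.$$
Moreover,

$$
|\tau c_i+x^TA_ix'|=\Big|\tau q_i(0)+q_i\Big(\frac{x+x'}2\Big)-q_i\Big(\frac{x-x'}2\Big)\Big|\le3N_i(x,x').
$$

Lemma 2.1 gives (4.3).

For the ball we use the Gaussian rounding of [1, 14]. Let $g$ be centered Gaussian with covariance $\operatorname{diag}(1-\operatorname{tr}\Sigma,\Sigma)$, and write $g/\|g\|=(x_0,x)$. Then $x\in K$ and

$$
\|g\|^2q_i(x)=g^T\operatorname{diag}(c_i,A_i+c_iI)\,g .
$$

The right side has mean $c_i+\langle A_i,\Sigma\rangle$, and $\mathbb E\log\|g\|^2\le0$. By (2.4), the left side of (4.3) is at most $\mathbb E\sum_i a_i\log q_i(x)+C$. Since $q_i(x)\le N_i(x,0)$, Lemma 2.1 again gives (4.3).

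(i) For a probability measure $\mu$ on $K$, the matrix $\Sigma=\int xx^Td\mu$ is feasible, and $\int p_i\,d\mu\le2(c_i+\langle A_i,\Sigma\rangle)$. Apply (4.3).

(ii) Write $p_i=q_i+b_i^Tx$. The relaxation of order one maximizes
$$\sum_i a_i\log\big(c_i+b_i^Tv+\langle A_i,\Sigma\rangle\big)$$
over pairs $(v,\Sigma)$ with $\Sigma$ feasible and $\Sigma\succeq vv^T$. Such a $v$ lies in $K$, so $p_i(-v)\ge0$ gives $b_i^Tv\le q_i(v)$. Therefore

$$
c_i+b_i^Tv+\langle A_i,\Sigma\rangle\le2\big(c_i+\langle A_i,\tfrac12(\Sigma+vv^T)\rangle\big).
$$

Apply (4.3) to the feasible matrix $\frac12(\Sigma+vv^T)$. ∎

This gives an analogue of Barvinok's theorem [1] on the relative entropy distance from a quadratic image to its convex hull.

**Corollary 4.4.** *Let $K$ be a ball or box, let $d\le3$, and suppose $\sum_i p_i=1$ on $K$. For every mixture $b=\int p\,d\mu$ of the distributions $p(x)=(p_1(x),\dots,p_m(x))$, there is $x\in K$ with $\sum_i b_i\log(b_i/p_i(x))\le C$.*

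*Proof.* Use the nonzero $b_i$ as weights. Then $f_{\rm mom}\ge\sum_i b_i\log b_i$, and Theorem 4.3(i) applies. ∎

## 5. Lower bounds for relaxations with LMEs

In this section $\kappa\ge2$. As before, $\kappa=d$ for simplices and $\kappa=\lfloor d/2\rfloor$ for balls and boxes.

### 5.1. Extremal instances

Define a polynomial map $\phi:K\to\Delta^m$ and points $v_1,\dots,v_m\in K$ as follows.

| $K$ | $\phi_j(x)$ | $v_j$ |
|---|---|---|
| $\Delta^m$ | $x_j$ | $e_j$ |
| $B^m$ | $x_j^2$ | $e_j$ |
| $Q^n$ | $(\chi_j^Tx/n)^2$ | $\chi_j$ |

In the last row, $\chi_1,\dots,\chi_m\in\{\pm1\}^n$ are any pairwise orthogonal vectors, so $\phi(Q^n)\subseteq\Delta^m$ by Bessel's inequality. Hadamard matrices provide such vectors with $n<2m$. Fourier vectors play a similar role in [3]. In all three cases $\phi(v_j)=e_j$ and $\deg\phi_j^\kappa\le d$.

Let $n_l=|I_l|$. For each nonempty class $I_l$, partition $[m]$ into sets $S_i$, $i\in I_l$, of size at least $\lfloor m/n_l\rfloor$. Put

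$$
p_i=a_i^\kappa+\sum_{j\in S_i}\phi_j^\kappa . \tag{5.1}
$$

These polynomials are positive on $K$.

**Theorem 5.1.** *For the instance (5.1), every $v_j$ is a strict local maximizer, and*

$$
f_{\rm lme}-f_{\max}\ge\Phi_\kappa(a)-2\pi\kappa-3 .
$$

*The same bound holds for $f_{\rm mom}$, and for $f_{{\rm mom},k}$ and $f_{{\rm lme},k}$ at every order.*

*Proof.* Write $f=G\circ\phi$, where $G(t)=\sum_i a_i\log\big(a_i^\kappa+\sum_{j\in S_i}t_j^\kappa\big)$. Since $\kappa\ge2$, we have $\nabla G(e_j)=ce_j$ for some $c>0$. Every $t\in\Delta^m$ satisfies $\|t-e_j\|_1\le2(1-t_j)$. Hence
$$G(t)\le G(e_j)-\tfrac c2(1-t_j)$$
for $t\in\Delta^m$ near $e_j$. On $K$, the equation $\phi_j(x)=1$ forces $x=\pm v_j$. So $v_j$ is a strict local maximizer, and in particular a KKT point.

Next we bound $f_{\max}$. By (2.1),

$$
p_i\le a_i^\kappa\prod_{j\in S_i}\big(1+\phi_j^2/a_i^2\big)^{\kappa/2}.
$$

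Each $j$ belongs to just one set $S_i$ from each nonempty class. Hence, for $t\ge0$,

$$
\sum_{i:\,j\in S_i}a_i\log(1+t^2/a_i^2)\le\sum_{l\ge0}2^{-l}\log(1+4^{l+1}t^2)
\le4\sum_{l\ge0}\int_{2^{-l-2}}^{2^{-l-1}}\log(1+t^2/s^2)\,ds\le4\pi t .
$$

Take $t=\phi_j(x)$ and sum over $j$. Since $\sum_j\phi_j\le1$, we obtain

$$
f_{\max}\le-\kappa H(a)+2\pi\kappa. \tag{5.2}
$$

Finally, let $\mu$ be uniform on $v_1,\dots,v_m$. For $i\in I_l$ we have $\int p_i\,d\mu\ge|S_i|/m\ge1/(2n_l)$. The $s$-th smallest index in $I_l$ is at least $s$, so

$$
\sum_{i\in I_l}a_i\log\frac{n_l}{i}\le2^{-l}\sum_{s=1}^{n_l}\log\frac{n_l}{s}\le2^{-l}n_l\le2a(I_l).
$$

Therefore $f_{\rm lme}\ge-\sum_i a_i\log i-2-\log2$. Subtract (5.2) and use $\Phi_\kappa(a)=\kappa H(a)-\sum_i a_i\log i$. The last assertion follows from (1.3). ∎

The proof uses only a measure on strict local maximizers. Adding further necessary conditions for local optimality, of any order, therefore leaves the bound intact.

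Combining Theorems 3.4 and 5.1 gives the main result.

**Corollary 5.2.** *Fix the weights $a$, the degree bound $d$, and one of the three families, with $\kappa\ge2$. The worst-case gaps of $f_{\rm mom}$ and $f_{\rm lme}$ both lie between $\Phi_\kappa(a)-Cd$ and $\Phi_\kappa(a)+Cd$. The lower bound holds for an instance with fewer than $2m$ variables.*

**Example 5.3.** (i) For equal weights,
$$\Phi_\kappa(a)=\kappa\log m-\tfrac1m\log m!=(\kappa-1)\log m+O(1).$$

(ii) The entropy expression $(\kappa-1)H(a)$ suggested by (i) is not the answer for general weights. Let $a_i=1/(iL)$ with $L=\sum_{j\le m}1/j$. Then $\Phi_\kappa(a)=(\kappa-1)H(a)+\log L$, and $\log L$ grows like $\log\log m$.

(iii) For balls and boxes, the term $Cd$ in Theorem 3.4 cannot be replaced by $o(d)$. Take $(1+x)^d$ and $(1-x)^d$ on $[-1,1]$, with equal weights. Then $f_{\max}=0$ and $f_{\rm mom}\ge(d-1)\log2$, while $\Phi_\kappa(a)\le\frac d2\log2$.

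### 5.2. Merging factors

In [5, Example 6.3], a relaxation is tight when two factors share one logarithm, and is not tight when they are separated. To measure the effect of merging factors, put $p^\alpha=\prod_i p_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$ for $\alpha\in\mathbb N^m$. Define

$$
f^{[r]}_{\rm mom}:=\sup_{t,\mu}\Big\{a^Tt:\ \alpha^Tt\le\log\int p^\alpha d\mu\ \text{ for all }|\alpha|\le r\Big\}, \tag{5.3}
$$

where $t\in\mathbb R^m$ and $\mu$ is a probability measure on $K$. For positive $p_i$, define $f^{[r]}_{\rm lme}$ by restricting $\mu$ to the KKT points. A Dirac measure at a maximizer shows that both values are at least $f_{\max}$.

Suppose $a=\sum_{|\alpha|\le r}b_\alpha\alpha$ with all $b_\alpha\ge0$, so that $f=\sum_\alpha b_\alpha\log p^\alpha$. Every feasible pair in (5.3) satisfies $a^Tt\le\sum_\alpha b_\alpha\log\int p^\alpha d\mu$. Thus (5.3) is at least as tight as the convex relaxation of each such reformulation.

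**Theorem 5.4.** *Let the weights be equal, let $\kappa\ge2$, and let $1\le r\le m$. For each of the three families, the worst-case gaps of $f^{[r]}_{\rm mom}$ and $f^{[r]}_{\rm lme}$ both equal*

$$
(\kappa-1)\log(m/r)+O(d).
$$

*Proof.* For the upper bound, take $w_i$ and $u_i$ from Lemma 3.3. Let $\sigma_r$ be the $r$-th elementary symmetric polynomial, and put $\tau=(r/(em))^\kappa$. By (3.1), the $j$-th largest of the numbers $\tau u_i(x)$ is at most $(r/j)^\kappa$. Hence (2.1) gives

$$
\tau^r\sigma_r(u(x))\le\prod_i(1+\tau u_i(x))\le\prod_{j\ge1}(1+r^2/j^2)^{\kappa/2}\le e^{\pi\kappa r/2}.
$$

Average the constraints of (5.3) over $\alpha=\mathbf 1_S$ with $|S|=r$. Jensen's inequality and $\binom mr\ge(m/r)^r$ yield

$$
\frac1m\sum_i(t_i-\log w_i)\le\frac1r\log\frac{\int\sigma_r(u)\,d\mu}{\binom mr}\le(\kappa-1)\log\frac mr+\Big(1+\frac\pi2\Big)\kappa .
$$

The upper bound now follows from Lemma 3.3.

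For the lower bound, use (5.1) with $S_i=\{i\}$. For the box, take $n=2^m$, index the coordinates by $\omega\in\{\pm1\}^m$, and let $\chi_j(\omega)=\omega_j$. For $|S|=r$, put $Z_S=\sum_{j\in S}\chi_j$, and define

$$
v_S=\mathbf 1_S/r,\qquad v_S=\mathbf 1_S/\sqrt r,\qquad v_S=\operatorname{sign}(Z_S)
$$

on the simplex, the ball and the box respectively. Here $\operatorname{sign}(0)=0$.

In each case $\phi(v_S)=b\,\mathbf 1_S$ with $b\ge1/(3r)$. Indeed, $b=1/r$ in the first two cases. For the box, symmetry gives $b=(\mathbb E|Z_S|/r)^2$ for uniform $\omega$, and Hölder's inequality gives

$$
(\mathbb E|Z_S|)^2\ge\frac{(\mathbb EZ_S^2)^3}{\mathbb EZ_S^4}\ge\frac r3 .
$$

The gradient $\nabla G(b\mathbf 1_S)$ is a positive multiple of $\mathbf 1_S$. So $\nabla f(v_S)$ is a positive multiple of $\mathbf 1_S$ in the first two cases, and of $Z_S$ in the third. Thus $v_S$ maximizes $x\mapsto\nabla f(v_S)^Tx$ over $K$, and it is a KKT point.

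Let $\mu$ be the distribution of $v_S$ for a uniformly random set $S$ of size $r$. If $1\le|\alpha|\le r$ and $\alpha$ has $s$ nonzero entries, then

$$
\int p^\alpha d\mu\ge b^{\kappa|\alpha|}\,\frac{\binom rs}{\binom ms}\ge b^{\kappa|\alpha|}\Big(\frac r{em}\Big)^s\ge\Big(\frac{b^\kappa r}{em}\Big)^{|\alpha|}.
$$

Hence $t_i=\log(b^\kappa r/(em))$, $i\in[m]$, is feasible in (5.3). Together with (5.2), this gives

$$
f^{[r]}_{\rm lme}-f_{\max}\ge(\kappa-1)\log(m/r)-(2\pi+\log3)\kappa-1 .\qquad∎
$$

For fixed $d$ with $\kappa\ge2$, merging therefore guarantees a bounded gap only when $r$ is a positive fraction of $m$. The products then have degree of order $m$, as does the full product $p_1\cdots p_m$.

## 6. Conclusion and Discussions

On simplices, balls and boxes, the worst-case gap of the convex relaxations in [5] is now known within $O(d)$ for every normalized weight vector. For $d\ge2$, it is bounded independently of $m$ exactly for balls and boxes with $d\le3$. In the other cases, LMEs lower the worst-case gap by at most $O(d)$, although they can close it on individual instances.

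The lower bounds concern the objective in (1.2) and its merged forms. They do not exclude better relaxations that change variables or use other objectives. Apart from Theorem 4.3(ii), the upper bounds concern relaxations over measures, and we have not determined the finite order needed to reach them. We also do not know the best constant in Theorem 4.2. It is at least the real Grothendieck constant, and our proof does not optimize it.
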